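# A Complexity Trichotomy for Knock-Pick Planning with Axis-Parallel Rectangular Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel gripper cannot pick a block that has neighbors along both grasp axes. Clearing a tight packing then calls for *knocks*, each of which slides one block out along an unobstructed axis-parallel corridor. Lu and Shome minimize the number of knocks in polynomial time when every block fills one grid cell. This work classifies the problem for every fixed finite catalogue of axis-parallel rectangles at integer positions, with empty cells allowed. If the catalogue is a single bar $a\times1$ or $1\times a$ with $a\ge2$, the problem is APX-complete and has a 2-approximation. For every remaining catalogue other than the unit square, it is equivalent in approximability to Minimum Monotone Satisfying Assignment for general circuits. Approximating the number of knocks for $n$ blocks within $2^{\log^{1-\gamma}n}$ is then NP-hard for every fixed $\gamma>0$. This already applies to identical cubes placed on a grid of half their side length.

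## 1 Introduction

Cartons on a pallet or a table are often packed with no room for fingers between them. A robot with a parallel gripper must then mix picks with non-prehensile actions. These are less reliable than picks, so a plan should use few of them.

Lu and Shome [1] formalized this task as *knock–pick (KP) planning* and solved it by matching for identical cubes in aligned rows and columns. Real packings have staggered rows, rotated cartons and several sizes, and [1] leaves open whether its efficiency carries over to more general shapes. *For which block geometries can optimal or near-optimal knock–pick plans be computed efficiently?*

This work answers the question for axis-parallel rectangles at integer positions, using the primitives of [1]. The answer depends on the *catalogue*, the fixed set of permitted block dimensions.

| Catalogue | Minimizing knocks |
|---|---|
| the unit square alone | polynomial time [1] |
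| one bar, $a\times1$ or $1\times a$, with $a\ge2$ | APX-complete, with a 2-approximation |
| any other | as hard to approximate as minimizing the true inputs of a monotone circuit, and no harder |

The last case comes from a pattern of three blocks, called a *latch*, which can be picked as soon as one particular neighbor is gone. Latches assemble into large structures that a single knock would release, but that shield the place where this knock must occur. Deciding how to reach such places can encode any monotone circuit.

The contributions are: (i) a solver for a single bar type that is optimal among plans knocking along the bars, and within a factor of two of all plans; (ii) APX-hardness, for both knocks and total actions, for every catalogue except the unit square alone; and (iii) the equivalence with monotone circuits, which completes the trichotomy (Theorem 4).

## 2 Related Work

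**Knock–Pick Planning.** Pushing to make room for a grasp is an established strategy [2]. The closest work is [1], from which the model is taken. For unit blocks, it shows that the optimal knock count is the number of occupied $2\times2$ squares minus the size of a maximum matching between adjacent squares.

**Object Rearrangement.** Han et al. [3] relate rearrangement with overlapping start and goal poses to feedback vertex sets. Section 4.2 also uses dependency cycles, although here they arise without goal poses. Tang and Yu [4] prove that minimizing travel in clutter removal is NP-hard. Both works concern prehensile actions only.

**Assembly Sequencing.** Goldwasser and Motwani [5] encode AND/OR precedence constraints by parts that obstruct each other's translations. They show that the number of unit disks that must be removed to free a designated disk is quasi-NP-hard to approximate within $2^{\log^{1-\gamma}n}$. Section 4.5 borrows their view of obstruction as logic. In KP planning, however, every block is removed, picks can lift blocks out of the interior, and only knocks are counted. The latches and locks below are built to handle these differences.

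**Monotone Circuits.** Minimum Monotone Satisfying Assignment (MMSA) was introduced in [6]. Given a circuit of AND and OR gates, it asks for a smallest set of inputs that makes the output true. Dinur and Safra [7] proved that, for every fixed $\gamma>0$, approximating it within $2^{\log^{1-\gamma}s}$ on circuits of size $s$ is NP-hard. Feeding the output back to the inputs, as in Section 4.5, is a device known from target set selection [8].

## 3 Problem Formulation

**Assumption 1 (Rectangular blocks on a grid).** A *catalogue* $\mathcal T$ is a fixed, finite, nonempty set of types $w\times h$, with positive integer width and height. A rotated type counts as a separate type. A *block* is a closed axis-parallel rectangle with integer corners and a type in $\mathcal T$. An *arrangement* $A$ is any set of $n$ blocks with disjoint interiors.

**Assumption 2 (Unconstrained placement).** A block that has been picked or knocked obstructs no later action.

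### 3.1 Manipulation primitives

Two blocks are in *H-contact* if they lie side by side and share a vertical segment of positive length. They are in *V-contact* if they share a horizontal segment of positive length.

**Pick feasibility.** A block can be picked if, among the remaining blocks, it has no H-contact or no V-contact.

**Knock feasibility.** The *corridor* of a block in a direction $d\in\{\mathsf N,\mathsf S,\mathsf E,\mathsf W\}$ is the interior of the region it sweeps when translated to infinity along $d$. The block can be knocked along $d$ if this corridor meets no other remaining block.

For $\mathcal T=\{1\times1\}$ these are the rules of [1].

**Definition 1 (Optimal KP planning).** A *plan* removes all blocks by feasible picks and knocks. The problem $\mathrm{KP}(\mathcal T)$ asks for a plan with the minimum number $\kappa(A)$ of knocks.

A knocked block must still be collected, so a plan with $K$ knocks has $n+K$ actions. A plan always exists, because a block whose right side is leftmost can be knocked west.

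**Definition 2 (Jam).** A *jam* is a nonempty set of blocks, each having both an H-contact and a V-contact within the set. A set is *intact* while none of its blocks has been removed.

Two facts are used throughout. The first block removed from a jam must be knocked. Also, removing a block never makes an action on another block infeasible.

## 4 Methodology

The argument has four steps: (i) solve the case of bars approximately by bipartite matching, (ii) prove APX-hardness for any non-unit type, (iii) build latches and locks in every catalogue that is not a single bar or the unit square, and (iv) connect locks into circuits.

### 4.1 Joints and a Solver for Bars

Let $\mathcal T=\{a\times1\}$.

**Definition 3 (Joint graph).** A *joint* is a pair of blocks in H-contact. Its position is the $x$-coordinate of their common side. The *joint graph* $\Gamma$ connects two joints if they lie in adjacent rows and their positions differ by less than $a$.

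Row parity shows that $\Gamma$ is bipartite. The four blocks of an edge of $\Gamma$ form a jam, since the two left blocks are in V-contact, as are the two right blocks.

**Lemma 1 (An exposed edge).** If the remaining blocks form a jam, they contain an edge of $\Gamma$ whose two left blocks can each be knocked west.

*Proof.* Let $v$ be a block with smallest left coordinate $x(v)$, and let $u$ be in V-contact with it. Then $x(v)\le x(u)<x(v)+a$. A block west of $u$ or $v$ in the same row would have left coordinate at most $x(u)-a<x(v)$, so there is none. Both western corridors are therefore clear, and both blocks have their H-contact on the east. These two joints are adjacent in $\Gamma$. ∎

**Algorithm 1 (BarSolver).**

1. Compute a minimum vertex cover $C$ of $\Gamma$.
2. Pick blocks for as long as possible. Stop if none remain.
3. Take the edge from Lemma 1 and one of its joints that lies in $C$. Knock the left block of that joint west, and return to step 2.

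**Theorem 1 (Bars).** Let $\nu$ be the size of a maximum matching in $\Gamma$. Algorithm 1 runs in polynomial time and uses $\nu$ knocks. This is optimal among plans that knock only east or west, and $\nu\le2\kappa(A)$.

*Proof.* By König's theorem $|C|=\nu$, and $C$ is computable in polynomial time. Each knock destroys a new joint of $C$, so there are at most $\nu$ knocks.

In any plan, the first block removed from an edge of $\Gamma$ is knocked. The joints destroyed by knocks thus form a vertex cover. A knock destroys at most two joints, and an eastward or westward knock destroys at most one. This gives both lower bounds. ∎

### 4.2 Gadgets for Non-unit Blocks

**Theorem 2 (APX-hardness).** If $\mathcal T\ne\{1\times1\}$, then minimizing knocks and minimizing total actions are both APX-hard.

*Proof.* After possibly exchanging the axes, $\mathcal T$ contains a type $a\times h$ with $a\ge2$. The map $(x,y)\mapsto(\lfloor ax/2\rfloor,hy)$ on integer corners is strictly increasing in each coordinate, and it turns $2\times1$ blocks into $a\times h$ blocks. It preserves contacts and corridor obstructions. Hence it suffices to use $2\times1$ blocks.

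*Gadgets.* Write $(x,y)$ for the block $[x-1,x+1]\times[y,y+1]$.

| Gadget | Blocks | Key knocks |
|---|---|---|
| head | row $0$: $x=-3,-1,1,3$; row $1$: $x=-2,0,2$ | $(0,1)$ north |
| copy at $y$ | row $y$: $x=-6,-4,-2$; row $y+1$: $x=-7,-5,-3$ | $(-4,y)$ south; $(-5,y+1)$ north |
| guard at $y$ | row $y$: $x=-7,-5,-3$; row $y+1$: $x=-8,-6,-4,-2$ | $(-5,y)$ south |
| switch at $y$ | rows $y-1,y,y+1$: $x=1,3$ | $(1,y)$ west; $(3,y)$ east |

Each gadget is a jam. After a key knock, the rest of that row of the gadget can be picked, and then its other rows.

The key blocks are exactly those common to the gadget's leftmost and rightmost four-block jams (upper and lower, for a switch). An intact gadget obstructs them in all unlisted directions. So if a gadget receives only one knock, its first removal is a key knock.

*Layout.* We reduce from vertex cover in cubic graphs, which is APX-hard [9]. Let $G$ have $N$ vertices and minimum cover size $\tau$. Then $N/2\le\tau\le N$. Form a digraph with nodes $a_v,b_v$ and an arc $b_v\to a_v$ for each vertex $v$. Add arcs $a_u\to b_v$ and $a_v\to b_u$ for each edge $uv$. Number the arcs $1,\dots,4N$.

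Each node receives a *column* consisting of:

- a head, and a guard at $20N+5$;
- a copy at $5j$ for each incident arc $j$;
- a switch at $5j$ for each outgoing arc $j$.

Translate the columns of the $a$-nodes horizontally by $-20,-40,\dots$. Reflect the columns of the $b$-nodes in the $y$-axis and translate them by $20,40,\dots$. There are $16N$ gadgets and $100N$ blocks, and no two gadgets touch. The coordinates give four facts.

- A head's key corridor meets exactly the switches of its column.
- A copy's southern key corridor meets exactly the head and the lower copies of its column. Its northern key corridor meets the guard.
- A guard's key corridor meets exactly the copies of its column.
- A switch lies between the two copies of its arc. Each of its key corridors meets one of them and nothing else.

*From a cover to a plan.* Once a head is gone, the copies and guard of its column can be cleared from bottom to top, with one knock each. Call the node *done* at that point. If all out-neighbors of a node are done, its switches and then its head take one knock each.

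Let $C$ be a vertex cover. Clear the head of each $a_v$ with $v\in C$ using two knocks, by knocking its blocks $(-1,0)$ and $(1,0)$ south. Finish these nodes. Then finish the $b_v$ with $v\in C$, the other $a_v$, and the other $b_v$, in that order. Clear any remaining switches. This takes $16N+|C|$ knocks.

*From a plan to a cover.* Given a plan with $K$ knocks, mark $v$ if some gadget in the column of $a_v$ or $b_v$ receives at least two knocks. At most $K-16N$ vertices are marked.

Suppose an edge $uv$ has no marked end, and consider the cycle $a_u\to b_v\to a_v\to b_u\to a_u$. Take the heads, copies and guards of its nodes, together with the switches of its arcs. The first of these gadgets to lose a block does so by a key knock. But every such key corridor meets another of these gadgets, which is still intact. This is a contradiction, so the marked vertices form a cover.

Thus $\kappa=16N+\tau$, and the optimal number of actions is at most $117N$. A plan within a factor $1+\varepsilon$ for either objective yields a cover of size at most $\tau+117\varepsilon N\le(1+234\varepsilon)\tau$. ∎

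### 4.3 Staircases and Latches

Call $\mathcal T$ *rich* unless it consists of a single type with a side of length 1. For the rest of Section 4, let $\mathcal T$ be rich. Choose types $b\times h$ and $w\times k$ and an offset $\delta$ as follows.

- If some type has both sides at least 2, use it for both, and put $\delta=1$.
- Otherwise $\mathcal T$ has two distinct types. After possibly exchanging the axes, their widths satisfy $w<b$. Put $\delta=0$.

In both cases $b\ge2$ and $w\le b$. Let $B(x,y)$ and $P(x,y)$ be the blocks of types $b\times h$ and $w\times k$ with lower left corner $(x,y)$.

**Definition 4 (Staircase).** A *staircase* with heading $\sigma\in\{\pm1\}^2$ is a sequence of $b\times h$ blocks obtained by alternating horizontal steps $(\sigma_1b,0)$ and vertical steps $(0,\sigma_2h)$.

Only consecutive blocks of a staircase are in contact. For any direction and any two consecutive blocks, at least one of the two has a corridor that avoids the rest of the staircase. For heading $(1,1)$, for example, the blocks are alternately free to the north and west, and free to the south and east.

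**Definition 5 (Latch).** Suppose a staircase heading northeast ends, after a vertical step, in $u=B(-b,-\delta)$. Its *latch* consists of
$$v=B(0,0),\qquad p=P(b-1-w,\,h),\qquad q=P(b-1,\,h).$$
Any subset of the following three staircases may leave the latch.

| Heading | First block | First step | Quadrant containing the staircase |
|---|---|---|---|
| SE | $B(1,-h)$ | horizontal | $x\ge1,\ y\le0$ |
| NW | $B(-1,h+k)$ | horizontal | $x\le b-1,\ y\ge h+k$ |
| NE | $B(b+w-1,\,h+k-1)$ | vertical | $x\ge b+w-1,\ y\ge h+k-1$ |

Latches for other positions and incoming headings are obtained by translation and by reflection in the axes. These operations preserve types.

```
   [    ]
   [    ][ NW ]   [    ][    ]
            [p][q][ NE ]
      [ u  ][ v  ]
[    ][    ]   [ SE ][    ]
                     [    ]
```
*Fig. 1. A latch for the catalogue $\{2\times1,1\times1\}$. The incoming staircase arrives from the lower left.*

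**Lemma 2 (Latch contacts).** The blocks of Definition 5 have disjoint interiors. Apart from consecutive staircase blocks, their contacts are exactly the following, where a heading denotes the first block of that staircase.

- H-contacts: $u$–$v$, $p$–$q$ and $q$–NE.
- V-contacts: $v$–$p$, $v$–$q$, $v$–SE and $p$–NW.

*Proof.* The listed contacts follow from the coordinates and $b\ge2$. The incoming staircase lies in the quadrant $x\le0,\ y\le h-\delta$. The four closed quadrants are pairwise disjoint, so it remains to compare each staircase with $v,p,q$.

The incoming blocks before $u$ have $x,y\le0$, and so meet the latch in at most a corner. The block $u$ misses $q$, which has $x\ge1$. It has no contact with $p$: if $\delta=1$ its top is below $h$, and if $\delta=0$ then $p$ has $x\ge0$.

The SE staircase misses $p$ and $q$. Its blocks after the first have $x\ge b+1$ and miss $v$.

The NW staircase misses $v$ and meets $q$ in at most a corner. Its blocks after the first have $x\le-1\le b-1-w$, and so meet $p$ in at most a corner.

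The NE staircase misses $p$ and meets $v$ in at most a corner. Its blocks after the first have $y\ge h+k$, and so meet $q$ in at most a corner. ∎

**Definition 6 (Realizing a tree).** A *diagonal tree* $T$ is a finite tree whose vertices are nonzero integer points with even coordinate sum. It has a *root edge* from $(-1,-1)$ to $(1,1)$, and every other edge is a step $(\pm1,\pm1)$. For an integer $M$, build $A(T)$ as follows.

1. The root edge receives a staircase with heading $(1,1)$ and $2M$ horizontal steps, with a middle block at the origin. It begins and ends with a vertical step. Each end receives a latch, the southwestern one by reading the staircase backwards.
2. Proceeding away from the root, each further edge receives the outgoing staircase with its heading. This staircase makes $M$ horizontal steps, ends with a vertical step, and receives a latch.

Each vertex now has one latch. The *blocks of a subtree* are the staircases of its edges and the latches of its vertices.

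From now on use the scaled coordinates $(x/(Mb),\,y/(Mh))$ and the maximum norm. Put $\eta=1/20$.

**Lemma 3 (One-way release).** There is a constant $c=c(\mathcal T)$ such that the following hold whenever $M\ge c|T|$.

1. Each latch lies within $\eta$ of its vertex, and each staircase within $\eta$ of its edge. For every point of an edge, two consecutive blocks of its staircase lie within $\eta$ of that point.
2. $A(T)$ is an arrangement. The blocks of any subtree have connected union, and they form a jam if the subtree contains the root edge.
3. After one block of a staircase is removed, the rest of that staircase can be picked. If it is the root staircase, all the rest of $A(T)$ can be picked.

*Proof.* (1) In scaled coordinates, blocks and latches have diameter $O(1/M)$. Each edge adds a positional error of $O(1/M)$, so the total error is $O(|T|/M)$.

(2) Vertex-disjoint edges are at distance at least 1. So are two distinct vertices, and so are a vertex and an edge not containing it. By (1), the only contacts are those within staircases and those of Lemma 2, and no blocks overlap. Each latch is connected and touches its incident staircases, which gives connectivity.

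Every staircase block has exactly one H-contact and one V-contact. These lie in its own staircase or in the latches at its ends. In a latch, $v$ has contacts $u$ and $p$, while $p$ and $q$ each touch the other and $v$. A subtree containing the root edge contains the incoming staircase of each of its latches. Its blocks therefore form a jam.

(3) A staircase block becomes pickable when either of its two contacts disappears. Removal thus spreads along the whole staircase. Once $u$ is gone, $v$ has no H-contact and can be picked. Then $q$ has no V-contact and can be picked, and so can $p$. The first block of each outgoing staircase has now lost a contact. Induction on the distance from the root completes the proof. ∎

### 4.4 Locks

**Definition 7 (Lock).** Let $r\ge3$, and let $D$ be a single direction or $\{\mathsf N,\mathsf S\}$. Identify directions with unit vectors. Form a diagonal tree from:

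- the root edge;
- the edges from $(j,j)$ to $(j+1,j+1)$ for $1\le j<r$, and also their negatives if $|D|=2$;
- for $2\le i\le r$, *ring $i$*, which is the cycle through the integer points with $|x|+|y|=2i$, with the vertices $2i\,d$ for $d\in D$ deleted.

Its realization is a *lock* of radius $r$ with *doors* $D$. Let $J_i$ be the blocks of the subtree with $|x|+|y|\le2i$. The *core* is $J_2$.

The graph is indeed a tree. With one door, ring $i$ is a path attached at $(i,i)$. With two doors, it is two paths, attached at $(i,i)$ and $(-i,-i)$. By Lemma 3, each $J_i$ is a jam.

Consider locks of radius at most $R$, built with a common $M=O(R^2)$ and centered at distinct points of $10R\,\mathbb Z^2$. Each lies within $2R+1$ of its center, so no two touch. A lock is *on the $d$-ray* of another if its center lies on the ray in direction $d$ from the other's center. A corridor that stays within distance 1 of this ray can meet only the lock itself and the locks on the ray.

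**Lemma 4 (Clearing a lock).**

1. If $d\in D$ and all locks on the $d$-ray are gone, one knock suffices to clear the lock.
2. If $D\subseteq\{\mathsf N,\mathsf S\}$ and no lock is on its western ray, $r$ knocks suffice.

*Proof.* (1) Choose a block of the root staircase, within $\eta$ of the center, whose corridor along $d$ avoids that staircase. Because the vertices $2i\,d$ were deleted, all vertices and all other edges are at distance at least 1 from the ray. The knock is therefore feasible, and Lemma 3(3) applies.

(2) The half-line $\{(x,\frac12):x\le\frac12\}$ meets the root edge and one edge of each ring, namely the edge from $(-2i,0)$ to $(-2i+1,1)$. All vertices and all other edges are at distance at least $\frac12$ from it. Treat these $r$ edges from west to east. On each, choose a block within $\eta$ of the crossing point whose western corridor avoids its own staircase. Knock it west, and pick the rest of the staircase. Each corridor is clear because the earlier staircases are gone. The last edge is the root edge, so everything left in the lock can be picked. ∎

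A plan *forces* a lock if, when its core first loses a block, every door ray holds another lock whose core is intact.

**Lemma 5 (Forcing is expensive).** A plan that forces a lock of radius $r$ knocks at least $r-1$ of its blocks.

*Proof.* Let $t_i$ be the time of the first removal from $J_i$. This removal is a knock, and $t_r\le\dots\le t_2$. It suffices to show that these times are distinct.

Suppose $t_{i+1}=t_i$ with $2\le i<r$. Then a block $z\in J_i$ is knocked while $J_{i+1}$ is intact. Its center $(x,y)$ satisfies $|x|+|y|\le2i+2\eta$. Say the knock goes north; the other directions are handled in the same way. We show that the northward half-line from $(x,y)$ meets another remaining block, which makes the knock infeasible.

*Case 1: $\mathsf N\notin D$ or $|x|>1+\eta$.* If $\mathsf N\notin D$, the upper half of ring $i+1$ is a path whose $x$-range contains $[-2i-1,2i+1]$. Otherwise it is two paths, whose ranges contain $[-2i-1,-1]$ and $[1,2i+1]$. The blocks of each path have connected union and follow the path to within $\eta$. One of these blocks thus contains a point $(x,y')$, and
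$$y'\ge2i+2-|x|-2\eta\ge y+2-4\eta.$$
This block belongs to $J_{i+1}$ and is not $z$.

*Case 2: $\mathsf N\in D$ and $|x|\le1+\eta$.* Since $t_i\le t_2$, some lock on the northern ray has an intact core. That core has connected union, lies north of $z$, and contains latches at the points $(\pm3,1)$ relative to its own center. It therefore meets the half-line. ∎

### 4.5 Equivalence with Monotone Circuits

For a monotone circuit $\Phi$, let $\mu(\Phi)$ be the minimum size of a satisfying set of inputs.

**Theorem 3 (Equivalence).** Let $\mathcal T$ be rich, and fix $0<\varepsilon\le1$.

1. From a monotone circuit $\Phi$ one can compute in polynomial time an arrangement $A$ and an integer $\lambda\ge2$ with
$$\lambda\,\mu(\Phi)\le\kappa(A)\le(1+\varepsilon)\,\lambda\,\mu(\Phi).$$
Any plan with $K$ knocks yields, in polynomial time, a satisfying set of size at most $K/\lambda$.
2. From an arrangement $A$ with $\kappa(A)>0$ one can compute in polynomial time a monotone circuit $\Phi$ with $\mu(\Phi)=\kappa(A)$. Any satisfying set $X$ yields, in polynomial time, a plan with at most $|X|$ knocks.

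*Proof of (1).* We may assume that every gate has two distinct arguments and that the output is a gate. List the nodes in topological order as $z_1,\dots,z_s$, with the $m$ inputs first and the output last. There are no constants, so $1\le\mu(\Phi)\le m$.

*Layout.* Order the nodes vertically by inserting them one at a time. Inputs go anywhere, an AND gate goes below both its arguments, and an OR gate goes between its arguments. Let $\rho_j$ be the final rank of $z_j$ from the bottom. Place locks at the following points, multiplied by $10R$.

| Lock | Point | Doors |
|---|---|---|
| AND gate $z_j$ | $(j,\rho_j)$ | $\mathsf N$ |
| OR gate $z_j$ | $(j,\rho_j)$ | $\mathsf N,\mathsf S$ |
| input $z_i$ | $(i,\rho_i)$ | $\mathsf N$ or $\mathsf S$, whichever points to row $\rho_s$ |
| *wire*, for each argument $z_i$ of each gate $z_j$ | $(j,\rho_i)$ | $\mathsf W$ |
| *return*, for each input $z_i$ | $(i,\rho_s)$ | $\mathsf E$ |

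Let $g\le3s$ be the number of locks, and put $\lambda=\lceil(g+1)/\varepsilon\rceil$. Input locks have radius $\lambda+1$. All other locks have radius $R=m(\lambda+1)$. The arrangement has $O(gR^4)$ blocks.

For $i<s$, row $\rho_i$ holds $z_i$ followed by its wires, from west to east. Row $\rho_s$ holds the returns followed by $z_s$. The column of a gate holds only that gate and its two wires. The column of an input holds only that input and its return.

*From an assignment to a plan.* Let $X$ be a minimum satisfying set. Clear the inputs in $X$ with $\lambda+1$ knocks each, by Lemma 4(2). Every other lock is cleared with one knock, by Lemma 4(1), in the following order.

Go through the true nodes in topological order. Clear each node if it is still present, and then clear the wires in its row from west to east. A true gate has a free door at its turn, since the wires of its true arguments are gone. This eventually clears the output. Next clear the returns from east to west, which frees the doors of all remaining inputs. Finally, clear the remaining nodes and their wires in topological order.

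The number of knocks is at most
$$(\lambda+1)\mu(\Phi)+g\le(\lambda+g+1)\mu(\Phi)\le(1+\varepsilon)\lambda\,\mu(\Phi).$$

*From a plan to an assignment.* Take a plan with $K$ knocks. If it forces a lock other than an input, Lemma 5 gives $K\ge R-1\ge m\lambda$. The set of all inputs is then small enough. Otherwise let $X$ be the set of forced inputs. Lemma 5 gives $|X|\le K/\lambda$.

Suppose $X$ does not satisfy $\Phi$. Let $F$ consist of the locks of all false nodes, the wires in their rows, and all returns. Every door ray of a lock in $F$ holds another lock in $F$:

- a false AND gate sees the wire of a false argument;
- a false OR gate sees such a wire through each door;
- a wire in $F$ sees the false node of its row;
- a false input sees its return;
- a return sees the false output.

The first lock in $F$ whose core loses a block is therefore forced. But the only forced locks are the inputs in $X$, and these are true. This contradiction proves (1).

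*Proof of (2).* Introduce an input $\xi_z$ for each block $z$, meaning that $z$ may be knocked. Let $H(z)$ and $V(z)$ be its initial H-contacts and V-contacts. Let $O_d(z)$ be the other blocks that initially meet its corridor along $d$. Set $f_z^0$ to false, and define
$$f_z^{t+1}=f_z^t\ \vee\bigwedge_{y\in H(z)}f_y^t\ \vee\bigwedge_{y\in V(z)}f_y^t\ \vee\ \Big(\xi_z\wedge\bigvee_d\bigwedge_{y\in O_d(z)}f_y^t\Big).$$
The output is $\bigwedge_z f_z^n$.

The circuit simulates $n$ rounds, each performing all permitted feasible removals. Since removals never make other actions infeasible, a set $X$ satisfies the circuit exactly when some plan knocks only blocks of $X$. Evaluating the circuit produces such a plan. Constants can be eliminated, because $\kappa(A)>0$ and a plan exists. ∎

## 5 Results

**Theorem 4 (Trichotomy).** Under Assumptions 1 and 2, with the primitives of Section 3.1, every catalogue $\mathcal T$ falls into one of three cases.

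1. If $\mathcal T=\{1\times1\}$, then $\mathrm{KP}(\mathcal T)$ is solvable in polynomial time [1].
2. If $\mathcal T=\{a\times1\}$ or $\{1\times a\}$ with $a\ge2$, then $\mathrm{KP}(\mathcal T)$ is APX-complete and has a polynomial-time 2-approximation.
3. Otherwise $\mathrm{KP}(\mathcal T)$ and MMSA are equivalent in approximability. For nondecreasing $\alpha$ and fixed $\varepsilon>0$, a polynomial-time $\alpha(n)$-approximation for either gives a polynomial-time $(1+\varepsilon)\alpha(n^{O(1)})$-approximation for the other. In particular, for every fixed $\gamma>0$, it is NP-hard to approximate $\mathrm{KP}(\mathcal T)$ within $2^{\log^{1-\gamma}n}$.

*Proof.* Part 1 is the theorem of Lu and Shome. Part 2 combines Theorems 1 and 2. The equivalence in part 3 is Theorem 3; instances with $\kappa(A)=0$ are solved by picking.

For the last claim, assume $\gamma<1$ and take $\varepsilon=1$. The construction has $n=s^{O(1)}$ blocks, so $2\cdot2^{\log^{1-\gamma}n}\le2^{\log^{1-\gamma/2}s}$ for large $s$. The bound of Dinur and Safra [7] then applies. ∎

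**Corollary 1.** Part 3 of Theorem 4 holds for each of the following:

- identical axis-parallel cubes placed on a tabletop grid of half their side length;
- identical $2\times1$ bricks allowed in both orientations;
- unit blocks mixed with $2\times1$ bricks of one orientation.

*Proof.* The catalogues $\{2\times2\}$, $\{2\times1,1\times2\}$ and $\{1\times1,2\times1\}$ are rich. ∎

## 6 Discussion

Unless P = NP, the unit square is the only catalogue of rectangles for which optimal KP plans can always be computed in polynomial time. A single non-unit bar is the only other case with a constant-factor guarantee on knocks. For all remaining catalogues, any better algorithm or hardness bound for MMSA transfers to KP planning and conversely, up to a polynomial change in size.

**Covering and access.** For unit blocks, [1] finds a best cover of small jams and then executes it at no extra cost. Locks show why this fails for rich catalogues. Take two locks of radius $r$, each with one door facing the other. Two blocks, one in each root staircase, meet every jam, and each lock alone needs one knock. Yet the first core to be touched is forced, so every plan needs at least $r-1$ knocks.

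**Limitations.** The superconstant lower bound concerns knocks. Total actions always lie between $n$ and $2n$, and for them the result is APX-hardness. The hard arrangements contain much empty space, so packings without holes are not classified. As in [1], a knock needs its entire corridor, and primitives that need only a short displacement may behave differently.

Fingers are modeled as needing the whole side of a block. For the cubes of Corollary 1 this choice is immaterial, because every contact covers at least half a side. Any centered finger, no wider than a cube and at most half as thick, is obstructed by exactly the same blocks.
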